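# A Sharp Threshold for Generically Identifying Health Disparities When Symptoms Differ Across Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang et al. (2025) gave an identifiable disease progression model with three health disparities. They observed that a fourth, a group-specific relation between severity and symptoms, would make it unidentifiable. We determine when the fourth disparity can be added. In our model a $k$-dimensional severity moves linearly in time, with any density for its initial value and rate. There are $d\ge0$ linear-Gaussian symptoms whose parameters all vary by group. The log visit rate is a group offset plus an unknown shared polynomial of degree $p$ in severity. For generic polynomials and symptom parameters, we prove that disparities in visit frequency are identified for all latent densities if and only if
$$p\ge2\quad\text{and}\quad p+2d\ge2k .$$
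If also $p\ge3$, all four disparities and the polynomial are identified, up to one affine change of severity coordinates. We also prove that, for $d<k$ and a dense set of latent distributions, detecting a small visit disparity $\varepsilon$ from follow-up of length $T\le1$ takes at least of order $\varepsilon^{-2}T^{-4(k-d)-1}$ patients.

## 1. Introduction

To compare the care that two populations receive, one must compare patients who are equally sick. Severity is latent, so this is usually done by assuming that some measurement means the same thing in both populations. In the model of Chiang et al. (2025), symptoms play this role. Their Theorem 1 then identifies group differences in initial severity, progression rate and visit frequency.

Symptoms can themselves be reported or recorded differently across groups. This gives four disparities to separate:

1. **Initial severity.** Groups enter care at different stages.
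2. **Progression rate.** Groups worsen at different speeds.
3. **Visit frequency.** Groups are seen at different rates at equal severity.
4. **Symptom measurement.** Groups have different recorded symptoms at equal severity.

Chiang et al. note in their §4.1 that their model cannot accommodate the fourth. Its log visit rate is linear in severity, so a sicker group cannot be told apart from a group with better access to care. We show that this obstruction depends on the form of the link between severity and visits. The shape of a nonlinear link can align the groups, even when that shape is unknown and no symptom is comparable across groups.

We make three contributions. (1) For generic polynomial links and symptom parameters, we prove global identifiability of visit disparities when $p\ge2$ and $p+2d\ge2k$, and of the whole model when also $p\ge3$. For example, with a generic sextic link, visit times alone determine the distribution of three-dimensional severity trajectories up to affine coordinates. (2) We prove that the threshold cannot be lowered, and give a sample size lower bound above it. (3) For analytic links satisfying an explicit independence condition, we describe exactly which visit disparities are compatible with the data.

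## 2. Related Work

**Progression models with informative visits.** Our model extends that of Chiang et al. (2025), which has $k=p=1$, Gaussian latent variables and shared symptom parameters. Xu et al. (2022) and Yang et al. (2026) also link visit times and measurements through latent variables. Ding et al. (2026) prove identifiability of a scalar disease stage from biomarkers. Benitez-Aurioles et al. (2026) correct for unequal diagnosis, assuming that late-stage testing rates agree across groups. The use of repeated events to handle latent heterogeneity is well established (Honoré, 1993; Liu et al., 2024).

**Group-dependent measurement.** Psychometrics calls the fourth disparity differential item functioning. Without further restrictions, group-specific item parameters absorb changes in a group's latent location and scale (Wallin and Huang, 2026). The usual remedies are known anchor items or sparsity of the item differences (Chen et al., 2023). We allow every symptom parameter to differ. We also leave the latent density unrestricted, which in other latent trait models can itself destroy identifiability (Cui and Xu, 2026). Our use of generic parameters follows Allman et al. (2009).

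**Functions restricted to unknown lines.** Our main proof reconstructs a polynomial map from the unlabeled set of its restrictions to lines. Harris et al. (1998) and Patel et al. (2024) study how much the linear sections of a hypersurface vary. That is the geometric question behind our lower bound. Basu and Bresler (2000) prove uniqueness for tomography with unknown angles, where the data are projections. We are not aware of an earlier version of our reconstruction theorem. One of its steps, that a function of direction without poles is constant, is familiar from twistor theory (Ward, 1977).

## 3. Model

A patient in group $a$ has severity
$$Z_t=Z_0+Rt\in\mathbb R^k,\qquad 0\le t\le T .$$
Given this trajectory, visits form a Poisson process with rate $\lambda_t$, and each visit records symptoms $X_t\in\mathbb R^d$:
$$\log\lambda_t=h(Z_t)+\beta_a,\qquad X_t=w_a(Z_t)+\epsilon_t,\qquad w_a(z)=F_az+b_a .$$
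The errors are independent $\mathcal N(0,\Psi_a)$ with $\Psi_a$ positive definite. Our results hold with or without an additional measurement at $t=0$. The *link* $h$ is unknown and shared. There are at least two groups, and we set $\beta_0=0$ in a reference group.

**Capturing disparities.** The first two disparities are differences between the laws $G_a$ of $(Z_0,R)$. We assume only that each $G_a$ has a density on $\mathbb R^{2k}$. The third disparity is $\beta_a$. The fourth is the dependence of $(F_a,b_a,\Psi_a)$ on $a$.

**Model discussion.** An invertible affine change of severity coordinates, applied to all groups together, leaves the data unchanged. Identification up to one such change is therefore the most that can hold. It does not affect $\beta_a$.

The case $d=0$ uses visit times only. Its identifiability results for $h$, $\beta_a$ and $G_a$ remain valid when records also contain images, notes or other features with arbitrary group-dependent distributions.

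A *competitor* is any second model with the same $k$, $d$ and class of links that gives the same distribution of records in every group. We mark its parameters with tildes. A competitor need not be generic, and its latent laws need not have densities. A quantity is *identified* if all competitors agree on it.

Let $\Theta$ be the vector space of pairs $(h,w)$, where $h$ is a polynomial of degree at most $p\ge1$ and $w:\mathbb R^k\to\mathbb R^d$ is affine. A model is *generic* if every $(h,w_a)$ avoids a certain proper algebraic subset of $\Theta$ that depends only on $(k,d,p)$. This excludes a set of measure zero and places no condition on $\beta_a$, $\Psi_a$ or $G_a$.

## 4. Theoretical analysis

We first prove identifiability for polynomial links, then the lower bounds, and finally treat analytic links. Each statement is followed by an outline of its proof. Full proofs are in Appendices A–C.

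### 4.1 Identifiability

**Theorem 1.** *Suppose $p\ge2$ and $p+2d\ge2k$. For every generic model, all latent densities and every $T>0$:*

*(a) Every $\beta_a$ and $\Psi_a$ is identified.*

*(b) If $p\ge3$, then for each competitor there is a single invertible real affine map $L$ such that $\tilde h=h\circ L$ and, in every group, $\tilde w_a=w_a\circ L$ and $(L\tilde Z_t)_t$ has the law of $(Z_t)_t$.*

The data determine the distribution of each patient's log-rate curve and mean symptom curves. These curves have $p+1+2d$ coefficients, and the patient has $2k$ latent coordinates. The threshold says that there is at least one coefficient to spare. Such a count does not by itself give uniqueness: the link has $\binom{k+p}{p}$ unknown coefficients, and we never see where any trajectory lies.

To prove uniqueness, we match each competitor trajectory to the true trajectories that produce the same curves. This defines a multivalued algebraic function of the competitor's starting point and direction. When both models are suitably regular, we show that it can escape to infinity only over a set of codimension two. It therefore has no poles, which forces the matched starting point to be independent of the direction. The matching then comes from an affine map. A dimension count excludes irregular competitors, and the critical values of $h$ align the groups. See Appendix A.

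### 4.2 Lower bounds

If $p=1$ and $h$ is nonconstant, we can translate one group's severity and compensate in $\beta_a$ and $b_a$. This is the obstruction in the model of Chiang et al. The next result gives a second obstruction, which persists even when the link and all symptom parameters are known.

**Theorem 2.** *Let $s=k-d\ge1$, let the model be generic, and fix $a\ne0$. There is a proper algebraic set $N\subset\mathbb R^{2k}$ with the following property. Suppose $G_a$ has compact support disjoint from $N$. Then for all sufficiently small $|\varepsilon|$ there is a law $G_a^\varepsilon$ with a density such that replacing $(\beta_a,G_a)$ by $(\beta_a+\varepsilon,G_a^\varepsilon)$, with everything else fixed:*

*(a) leaves the distribution of records unchanged for every $T$, if $p+2d<2k$;*

*(b) changes it by Kullback–Leibler divergence at most $C\varepsilon^2T^{4s+1}$ per patient for every $T\le1$, if $p+2d\ge2k$. Here $C$ does not depend on $\varepsilon$ or $T$.*

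*In case (b), a test between the two models whose error probabilities sum to at most $1/2$ needs at least $(2C)^{-1}\varepsilon^{-2}T^{-4s-1}$ patients from group $a$.*

We move each patient to a nearby trajectory that keeps the symptoms unchanged and cancels the offset in up to $2s$ leading Taylor coefficients of the log rate. See Appendix B.

The laws covered by Theorem 2 are dense in total variation among all laws with a density, by truncation. Combining the results so far gives the exact boundary.

**Corollary 3.** *For generic links and symptom parameters, the visit disparities are identified for all latent densities if and only if $p\ge2$ and $p+2d\ge2k$.*

Thus each symptom is worth two degrees of the link. With a generic nonlinear link of degree $p$, the least number of symptoms that suffices is $\max\{0,\lceil k-p/2\rceil\}$.

### 4.3 Identifiability with analytic links

Now let the true and competing links be any real-analytic functions on $\mathbb R^k$. Call $h$ *nondegenerate* if, for some $(z,r)$, the $3k$ functions
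$$t\mapsto t^j\,\partial_ih(z+rt),\qquad 1\le i\le k,\quad 0\le j\le2,$$
are linearly independent. Let $\operatorname{Sym}(h)$ be the group of invertible affine maps $S$ for which $h\circ S-h$ is a constant, denoted $c(S)$.

**Theorem 4.** *Let $h$ be analytic and nondegenerate, and let $d\ge0$. For $a\neq0$, the values of $\tilde\beta_a$ among competitors are exactly $\{\beta_a-c(S):S\in\operatorname{Sym}(h)\}$. If $\operatorname{Sym}(h)$ is trivial, the conclusions of Theorem 1(a) and (b) hold.*

*If $k=1$ and $h$ is analytic and strictly increasing, then $\beta_a$ is identified if and only if $h$ is not a linear function plus a periodic function. In either case the laws of $R$ are identified in all groups, up to one common nonzero factor.*

The proof differentiates the matching between trajectories. See Appendix C.

The last statement covers the link of Chiang et al. when visits increase with severity. Disparities in progression *rate* therefore survive the fourth disparity even in their model.

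For an example in any dimension, take $\lambda_t=e^{\beta_a}(1+\sum_ie^{Z_{t,i}})$, a routine visit rate plus one rate for each component of the disease. This link is nondegenerate, as one sees by choosing distinct $r_i$. By independence of exponentials its only symmetries are coordinate permutations, so $\beta_a$ is identified from visit times alone.

For polynomials, nondegeneracy requires $p\ge3k-2$. Theorem 4 therefore does not reach the threshold $p=2k$ when $k\ge3$.

## 5. Discussion

Symptoms that are comparable across groups are one way to anchor a severity scale. A shared nonlinear response of visits to severity is another, and Corollary 3 says exactly when it suffices for generic polynomial links.

The positive results rest on linear trajectories and on a link that is shared up to an offset. They concern identifiability and do not provide an efficient estimator. Theorem 2(b) shows that short follow-up can be very costly when there are fewer symptoms than severity dimensions. We do not claim that its exponent is sharp. Matching estimation rates and extensions to curved trajectories remain open.

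## Appendix A. Proof of Theorem 1

Write $x=(z,r)$. For $\theta=(h,w)$, let $\rho_\theta(x)$ be the curve $t\mapsto\theta(z+rt)$. An affine map $L$ with linear part $L'$ acts by $Lx=(Lz,L'r)$. Put $\theta_a=(h+\beta_a,w_a)$.

### A.1 From records to curves

**Lemma 5.** *For any continuous link, the distribution of records in group $a$ determines $\Psi_a$ and the law of $\rho_{\theta_a}(Z_0,R)$ on $[0,T]$.*

*Proof.* The pairs $(t,X_t)$ form a Cox process on $[0,T]\times\mathbb R^d$. Its directing measure has density $(t,y)\mapsto\lambda_t\,\varphi_{\Psi_a}(y-w_a(Z_t))$, where $\varphi_\Psi$ is the centered Gaussian density. The law of a Cox process determines the law of its directing measure (Last and Penrose, 2017, Theorem 13.7). The map from the continuous curves and $\Psi_a$ to this measure is Borel and injective, so it has a Borel inverse on its image. ∎

For polynomial $\theta$ we now work over $\mathbb C$. We view $\rho_\theta$ as a polynomial map $\mathbb C^{2k}\to\mathbb C^{p+1+2d}$. Let $M_\theta$ be the Zariski closure of its image. This is an irreducible variety, and it equals the Euclidean closure of the image. We use standard facts on constructible sets and fiber dimension (Mumford, 1976), and their semialgebraic counterparts (Bochnak et al., 1998).

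### A.2 Reconstruction from restrictions to lines

Throughout this subsection, $s=k-d\ge1$ and $p\ge2s$. Homogenize $\theta=(h,w)$, with $w(z)=Fz+b$, by setting
$$H(z_0,z)=z_0^p\,h(z/z_0),\qquad \Pi(z_0,z)=(z_0,\,Fz+bz_0),\qquad K=\ker\Pi .$$
If $F$ has rank $d$, then $\dim K=s$. The pairs $([e],v)$ with $[e]\in\mathbb P(K)$ and $v\in\mathbb C^{k+1}\setminus\mathbb Ce$ then form a variety of dimension $s+k$. For $1\le j\le p$, let
$$I_j=\{([e],v):\ \deg_\alpha H(\alpha e+v)\le p-j\}.$$
Call $\theta$ *regular* if:

- **(R1)** $F$ has rank $d$, and $H$ vanishes identically neither on $K$ nor on any two-dimensional subspace of $K$.
- **(R2)** $\dim I_j\le s+k-j$ for $1\le j\le p$.

Generic $\theta$ are regular. For fixed $(e,v)$, membership in $I_j$ imposes $j$ independent linear conditions on $H$, so (R2) follows from the fiber dimension theorem. Vanishing on a fixed two-dimensional subspace imposes $p+1$ conditions. For $s\ge2$ such subspaces of $K$ form a family of dimension $2s-4<p+1$, which gives (R1).

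Regularity is preserved by invertible affine changes of coordinates and by adding constants to $h$. Also, $I_j$ is invariant under $v\mapsto cv+c'e$ for $c\ne0$. Hence
$$I_j=\emptyset\quad\text{whenever}\quad s+k-j<2. \tag{1}$$

**Lemma 6.** *Let $\theta,\tilde\theta$ be regular. There is an algebraic set $B\subset\mathbb C^{2k}$ of codimension at least two such that, for $\tilde x\notin B$, every sequence $x_n$ with $\rho_\theta(x_n)\to\rho_{\tilde\theta}(\tilde x)$ is bounded.*

*Proof.* Suppose $|x_n|\to\infty$ and $\rho_\theta(x_n)\to\rho_{\tilde\theta}(\tilde x)$. Define $\Lambda_n:\mathbb C^2\to\mathbb C^{k+1}$ by $\Lambda_n(1,0)=(1,z_n)$ and $\Lambda_n(0,1)=(0,r_n)$. Define $\tilde\Lambda$ from $\tilde x$ in the same way. The assumed convergence says that
$$H\circ\Lambda_n\to\tilde H\circ\tilde\Lambda,\qquad \Pi\Lambda_n\to\tilde\Pi\tilde\Lambda .$$
Take singular value decompositions
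$$\Lambda_n\xi_n=\sigma_ne_n,\qquad\Lambda_n\eta_n=\tau_nv_n,\qquad\sigma_n\ge\tau_n\ge0,$$
with $(\xi_n,\eta_n)$ and $(e_n,v_n)$ orthonormal. Then $\sigma_n\to\infty$. Along a subsequence the vectors converge to $\xi,\eta,e,v$, and $\tau_n\to\tau\in[0,\infty]$.

Write $H(\alpha e_n+v_n)=\sum_{j=0}^p\phi_{jn}\alpha^{p-j}$, and let $\phi_j=\lim_n\phi_{jn}$. The coefficients of $H\circ\Lambda_n$ in the basis $(\xi_n,\eta_n)$ are
$$c_{jn}=\phi_{jn}\,\sigma_n^{p-j}\tau_n^{\,j},$$
and they converge. Therefore $H(e)=\phi_0=0$. Since $\sigma_n\Pi e_n$ is bounded, $e\in K$.

For $s=1$ this contradicts (R1), and we take $B=\emptyset$. Assume $s\ge2$. The set $\{\tilde r=0\}$ has codimension $k\ge2$, so we put it in $B$ and assume $\tilde r\ne0$.

*Case 1: $\tau=\infty$.* Then $v\in K$ and every $\phi_j$ is zero. This contradicts (R1).

*Case 2: $0<\tau<\infty$.* Then $\phi_j=0$ for $j<p$, so $([e],\tau v)\in I_p$. Let $\Sigma$ be the image of $I_p$ under $([e],v)\mapsto(\Pi v,H(v))$. On $I_p$ this map is unchanged by $v\mapsto v+\alpha e$, so
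$$\dim\Sigma\le s+k-p-1\le d-1 .$$
By (R1), $\tilde H$ is nonconstant on every translate of $\tilde K$. The fibers of $(\tilde\Pi,\tilde H)$ therefore have dimension at most $s-1$. The preimage of $\Sigma$ under this map is a cone of dimension at most $k-2$, and its projectivization has dimension at most $k-3$.

Since $\Lambda_n\eta_n\to\tau v$, the nonzero vector $\tilde\Lambda\eta$ lies in this cone. So the projective line determined by $\tilde x$ meets a fixed subset of $\mathbb P^k$ of dimension at most $k-3$. Such lines form a family of dimension at most $2k-4$, while all lines form one of dimension $2k-2$. This confines $\tilde x$ to a set of codimension at least two.

*Case 3: $\tau=0$.* Then $\tilde\Pi\tilde\Lambda\eta=0$. The first coordinate of this equation shows that $\eta$ is a multiple of $(0,1)$, and the others give $\tilde F\tilde r=0$. For $d\ge2$, this condition has codimension at least two.

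Suppose $d\le1$. Apply (1) with $j=p+d-1$, for which $s+k-j=2s-p+1\le1$. It gives $\phi_\mu\ne0$ for some $\mu\le p+d-2$. Thus $\sigma_n^{p-\mu}\tau_n^\mu$ is bounded, and for $i>\mu$,
$$c_{in}=\phi_{in}\,\sigma_n^{p-\mu}\tau_n^\mu\,(\tau_n/\sigma_n)^{i-\mu}\to0 .$$
Up to phases, $(\xi,\eta)$ is the standard basis. Hence
$$\deg_t\tilde h(\tilde z+\tilde rt)\le p+d-2 .$$
If $d=1$, then $(0,\tilde r)\in\tilde K$ and $\tilde H(0,\tilde r)=0$. This has codimension two by (R1).

If $d=0$, then $([(0,\tilde r)],(1,\tilde z))\in\tilde I_2$, a set of dimension at most $2k-2$ by (R2). Fixing the first coordinate of $v$ removes one dimension, by scale invariance. Restoring the scale of $\tilde r$ adds one. So $\tilde x$ again lies in a set of codimension at least two.

Let $B$ be the Zariski closure of the union of these finitely many constructible sets. ∎

Taking $\tilde\theta=\theta$ shows that the generic fiber of $\rho_\theta$ is a bounded algebraic set, hence finite. Thus $\dim M_\theta=2k$ for regular $\theta$.

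**Lemma 7.** *Let $\theta,\tilde\theta$ be regular with $M_\theta=M_{\tilde\theta}$. Then $\tilde\theta=\theta\circ L$ for some invertible complex affine $L$. Moreover, for $\tilde x$ outside a proper algebraic set, every solution of $\rho_\theta(x)=\rho_{\tilde\theta}(\tilde x)$ has the form $x=L\tilde x$ for such an $L$.*

*Proof.* Let $\mathcal Y=\{(\tilde x,x):\rho_{\tilde\theta}(\tilde x)=\rho_\theta(x)\}$. For $\tilde x\notin B$, the point $\rho_{\tilde\theta}(\tilde x)$ is a limit of values of $\rho_\theta$. By Lemma 6, the fiber of $\mathcal Y$ over $\tilde x$ is nonempty and finite. So some irreducible component of $\mathcal Y$ projects dominantly to $\tilde x$. The components that do not are confined over a proper algebraic set. It suffices to show that each dominant component $Y$ is the graph of an affine map as claimed.

Over a dense Zariski-open set, $Y$ is a finite unramified covering. For each coordinate $z_i$ of $z$, form the monic polynomial
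$$Q_i(u;\tilde x)=\prod_{x:\,(\tilde x,x)\in Y}(u-z_i).$$
Its coefficients are rational functions of $\tilde x$. By Lemma 6 they are bounded near every point outside $B$. A rational function that is not a polynomial has poles along a hypersurface, and $B$ contains no hypersurface. So the coefficients are polynomials.

The connected group of reparametrizations $(z,r)\mapsto(z+tr,cr)$, $c\ne0$, acts on $\tilde x$ and $x$ simultaneously. It preserves $\mathcal Y$, hence also $Y$. Taking $t=0$ gives $Q_i(u;\tilde z,c\tilde r)=Q_i(u;\tilde z,\tilde r)$. Letting $c\to0$ shows that $Q_i$ does not depend on $\tilde r$.

Consider a holomorphic branch of $Y$ over a small polydisc. For fixed $\tilde z$, each $z_i$ varies continuously within the finite root set of $Q_i$. Hence $z=L(\tilde z)$ for a holomorphic map $L$. Invariance under small time shifts gives
$$L(\tilde z+t\tilde r)=L(\tilde z)+tr .$$
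The second derivative of $L$ thus vanishes on an open set of directions. So $L$ is affine and $r=L'\tilde r$. By irreducibility, $Y$ is the graph of $L$. Evaluating the curves at $t=0$ gives $\tilde\theta=\theta\circ L$. Finally, $L$ is invertible because $\dim M_{\tilde\theta}=2k$. ∎

**Lemma 8.** *There is a proper real algebraic set $\mathcal E\subset\Theta$, invariant under adding constants to $h$, with the following property. Every real $\theta\notin\mathcal E$ is regular, and so is every real $\tilde\theta$ with $M_{\tilde\theta}=M_\theta$.*

*Proof.* Let $D$ be the set of real points in the Zariski closure of the irregular parameters. Then $\dim D<\dim\Theta$. The set $D$ is invariant under invertible real affine maps and under adding constants. Define
$$\mathcal R=\{(\theta,\tilde\theta)\in(\Theta\setminus D)\times D:\ M_\theta=M_{\tilde\theta}\}.$$
Since $M_\theta$ is the Euclidean closure of a polynomial image, $\mathcal R$ is semialgebraic. Let $g=k^2+k$, the dimension of the affine group.

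For fixed $\tilde\theta$, Lemma 7 places all its partners $\theta$ in one complex affine orbit. The real points of that orbit have dimension at most $g$. So $\dim\mathcal R\le\dim D+g$.

Now fix $\theta$ with a partner $\tilde\theta$. The whole real affine orbit of $\tilde\theta$ consists of partners of $\theta$. Because $\dim M_{\tilde\theta}=2k$, generic fibers of $\rho_{\tilde\theta}$ are finite. The identity component of the stabilizer of $\tilde\theta$ preserves these fibers, so it fixes generic points and is trivial. The orbit therefore has dimension $g$.

It follows that the set of $\theta$ having a partner has dimension at most $\dim\mathcal R-g\le\dim D$. This set is invariant under adding constants. Take $\mathcal E$ to be the Zariski closure of its union with $D$. ∎

### A.3 Aligning the groups

**Lemma 9.** *For $p\ge2$, a generic $h$ has a finite, nonempty set of complex critical values. For $p\ge3$, the only invertible complex affine $L$ with $h\circ L=h$ is generically the identity.*

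*Proof.* Every polynomial has finitely many critical values. Choose a univariate $P$ of degree $p$ with $p-1$ simple critical points and distinct critical values. For generic $c_i$, the polynomial $\sum_ic_iP(z_i)$ has a grid of $(p-1)^k$ nondegenerate critical points with distinct values. For $p\ge3$ this grid affinely spans $\mathbb C^k$.

These properties persist under small complex perturbations. By Bézout's bound, no further nondegenerate critical points appear. A symmetry permutes the nondegenerate critical points and preserves their values, so it fixes each of them. For $p\ge3$ it is then the identity.

The set of $h$ for which the lemma fails is constructible and misses a Euclidean open set. It therefore lies in a proper algebraic subset. ∎

*Proof of Theorem 1.* Take a competitor and fix $a$. By Lemma 5, $\tilde\Psi_a=\Psi_a$ and the two laws of curves agree. Any polynomial vanishing on $M_{\tilde\theta_a}$ thus vanishes at $\rho_{\theta_a}(x)$ for $G_a$-almost every $x$. Since $G_a$ has a density, it does so for all $x$. Hence $M_{\theta_a}\subset M_{\tilde\theta_a}$.

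If $d<k$, then $\dim M_{\theta_a}=2k\ge\dim M_{\tilde\theta_a}$, so the two varieties coincide. Lemmas 8 and 7 give an invertible complex affine $L_a$ with
$$\tilde h+\tilde\beta_a=h\circ L_a+\beta_a,\qquad \tilde w_a=w_a\circ L_a. \tag{2}$$

If $d\ge k$, a generic $w_a$ is injective. So $\rho_{\theta_a}$ is injective and the varieties again coincide. Their symptom coordinates show that $w_a$ and $\tilde w_a$ have the same image, so $\tilde w_a=w_a\circ L_a$ with $L_a$ invertible. On $M_{\theta_a}$, the log-rate curve is $h\circ w_a^{-1}+\beta_a$ applied to the symptom curve. This gives (2) in this case too.

By (2) for the reference group, $\tilde h=h\circ L_0$ has the same critical values as $h$. By (2) for group $a$, this finite nonempty set is invariant under translation by $\tilde\beta_a-\beta_a$. So $\tilde\beta_a=\beta_a$, which proves (a).

Let $p\ge3$. Then $h\circ L_a=h\circ L_0$, and Lemma 9 gives $L_a=L_0=:L$. Complex conjugation gives $h\circ\bar L=h\circ L$, so $L$ is real.

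There is a proper algebraic set outside which $\rho_{\theta_a}^{-1}(\rho_{\theta_a}(x))=\{x\}$. For $d<k$ this follows from Lemma 7 with $\tilde\theta=\theta=\theta_a$, together with Lemma 9. For $d\ge k$ it is immediate. The laws $G_a$ and $L_*\tilde G_a$ have the same image under $\rho_{\theta_a}$, so they agree on every compact set avoiding that algebraic set. As $G_a$ gives the algebraic set probability zero, the two laws are equal. ∎

## Appendix B. Proof of Theorem 2

Put $q=\min(p,2s-1)$. Let $J(x)\in\mathbb R^{2d+q+1}$ consist of $w_a(z)$, $F_ar$, and the coefficients of $1,t,\dots,t^q$ in $h(z+rt)$.

We claim that for generic $(h,w_a)$, the map $J$ is a submersion outside a proper algebraic set $N$. This is the nonvanishing of a polynomial minor, so one example suffices. Let $w_a$ select the last $d$ coordinates, and let
$$h(z)=z_1^q+\sum_{i=2}^s z_i\,z_1^{\min(2i-4,\,q-1)} .$$
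Take $z=0$ and $r=(1,0,\dots,0)$. Varying the first $s$ coordinates of $z$ and $r$ leaves the symptoms fixed. To first order it changes the log-rate curve by any combination of the monomials $t^{q-1}$ and $t^{\min(2i-4,q-1)}$ and their multiples by $t$. These span all polynomials of degree at most $q$, because $q-2\le2s-3$. The remaining coordinates vary the symptoms freely. This proves the claim.

Near each point of the support of $G_a$, complete $J$ to a smooth coordinate system. In that system, define $\Phi_\varepsilon$ by decreasing the coordinate $h(z)$ by $\varepsilon$ and fixing all others. By compactness, the support splits into finitely many Borel pieces, each relatively compact in one chart. This defines $\Phi_\varepsilon$ on the whole support for small $|\varepsilon|$, with $|\Phi_\varepsilon(x)-x|\le C|\varepsilon|$. Let $G_a^\varepsilon$ be the image of $G_a$. It has a density, since $\Phi_\varepsilon$ is piecewise a diffeomorphism.

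Compare a patient at $x$ with offset $\beta_a$ to a patient at $\Phi_\varepsilon(x)$ with offset $\beta_a+\varepsilon$. Their mean symptom curves agree. Their log rates agree through order $t^q$.

If $p+2d<2k$, then $q=p$ and the rates agree for all $t$. This proves (a).

Otherwise $q=2s-1$, and $|\log\lambda_t-\log\lambda^\varepsilon_t|\le C|\varepsilon|t^{2s}$ on $[0,1]$. Both rates are uniformly bounded above and away from zero. The divergence between the two marked Poisson processes is
$$\int_0^T\Big(\lambda_t\log\frac{\lambda_t}{\lambda_t^\varepsilon}-\lambda_t+\lambda_t^\varepsilon\Big)dt\le C\varepsilon^2T^{4s+1}.$$
Joint convexity of the divergence preserves this bound after averaging over $G_a$, which proves (b). By Pinsker's inequality, the errors of any test on $n$ patients sum to at least $1-(nC\varepsilon^2T^{4s+1}/2)^{1/2}$. The sample size bound follows. ∎

## Appendix C. Proof of Theorem 4

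Take a competitor and fix $a$. Write $f=h+\beta_a$ and $\tilde f=\tilde h+\tilde\beta_a$. By Lemma 5 we can couple $x\sim G_a$ and $\tilde x\sim\tilde G_a$ so that their curves agree almost surely. In particular,
$$f(z+rt)=\tilde f(\tilde z+\tilde rt)\quad\text{for all }t\in[0,T]. \tag{3}$$

**The matching is locally analytic.** By analyticity, the independence in the definition of nondegeneracy holds on $[0,T]$ for all $x$ in an open set of full measure. We can choose $2k$ times $t_j\in[0,T]$ such that $E(x)=(f(z+rt_j))_j$ has nonzero Jacobian at one point, and hence almost everywhere. So $E(x)$ has a density. Define $\tilde E$ from $\tilde f$ at the same times. By Sard's theorem, $\tilde x$ is almost surely a regular point of $\tilde E$.

The pair $(x,\tilde x)$ therefore lies almost surely on one of countably many graphs of analytic local diffeomorphisms $\Phi=\tilde E^{-1}\circ E$. We take each to be defined on a box where the independence holds. On each box, (3) holds either on a null set or everywhere. We discard the graphs of the first kind.

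**The matching is affine.** Fix a remaining $\Phi$ and a point $x$ of its box. Let $W$ be the span of the functions $t\mapsto\partial_if(z+rt)$. Define $\tilde W$ likewise at $\Phi(x)$. Differentiating (3) gives
$$\nabla f(z+rt)\cdot(\delta z+t\,\delta r)=\nabla\tilde f(\tilde z+\tilde rt)\cdot(\delta\tilde z+t\,\delta\tilde r). \tag{4}$$
Since $d\Phi$ is invertible, $W\oplus tW=\tilde W\oplus t\tilde W$ and $\dim\tilde W=k$.

Take $u\in\tilde W$ and write $u=u_0+tu_1$ with $u_0,u_1\in W$. Then $tu_0+t^2u_1=tu\in W\oplus tW$. Independence forces $u_1=0$. Hence $\tilde W=W$.

By (4), $d\Phi=\operatorname{diag}(V,V)$ for an invertible matrix $V=V(x)$. So $\tilde z$ depends only on $z$, and $\tilde r$ only on $r$. Their common derivative $V$ must then be constant. Thus $\tilde z=Lz$ for an affine $L$ with $L'=V$, and $\tilde r=V(r+u)$ for a constant vector $u$.

At $t=0$, (3) gives $f=\tilde f\circ L$ on an open set, hence everywhere. Differentiating (3) at $t=0$ now gives $\nabla f\cdot u\equiv0$, so $u=0$ by nondegeneracy. We conclude that almost surely $\tilde x=Lx$ for some invertible affine $L$ satisfying
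$$h+\beta_a=\tilde h\circ L+\tilde\beta_a .$$

**Comparing groups.** Choose one such map $L_0$ for the reference group. For any such $L$ in group $a$, the map $S=L_0^{-1}L$ lies in $\operatorname{Sym}(h)$ and has $c(S)=\beta_a-\tilde\beta_a$.

Conversely, take $S\in\operatorname{Sym}(h)$. Move the trajectories of group $a$ by $S$, and replace $(w_a,\beta_a)$ by $(w_a\circ S^{-1},\beta_a-c(S))$. The records are unchanged. This proves the description of the possible $\tilde\beta_a$.

If $\operatorname{Sym}(h)$ is trivial, then $\tilde x=L_0x$ almost surely in every group. The symptom curves agree and $Z_0$ has a density, so $\tilde w_a\circ L_0=w_a$. The conclusions of Theorem 1 hold with $L=L_0^{-1}$.

**Scalar severity.** For $k=1$, every nonconstant analytic $h$ is nondegenerate. Let $h$ be strictly increasing. If $S\in\operatorname{Sym}(h)$ has a fixed point, then $c(S)=0$, and injectivity of $h$ makes $S$ the identity. So $\operatorname{Sym}(h)$ consists of translations.

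Translation by $\tau\ne0$ belongs to it exactly when $h(z)-cz/\tau$ is $\tau$-periodic for some $c$. In that case $c(S)=c\ne0$. This gives the stated criterion. Finally, every map $L_0S$ has the same linear part as $L_0$, so $\tilde R=L_0'R$ almost surely in every group. ∎
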